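# Orientation Costs at Most Half the Capacity of Perceptual Manifolds with Independent Gaussian Anchor Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field theory of Chung, Lee and Sompolinsky gives the number $\alpha_{\rm M}$ of randomly oriented manifolds per neuron that a linear readout can classify. We determine how much of this capacity can be lost when the orientations are arbitrary. We assume that the manifold centers are independent isotropic Gaussian vectors, independent of the orientations and labels. We also assume that each center is a weighted mean of the anchor points of its manifold, as any center of symmetry is. Then, for large populations and every nonnegative margin, the capacity is at least $\Gamma(R)\,\alpha_{\rm M}\ge\alpha_{\rm M}/2$, where $\Gamma$ is an explicit function of a weighted anchor radius $R$. The bound holds for compact manifolds of any shape, size and dimension. Explicit arrangements show that no larger continuous function can replace $\Gamma$, so the constant $1/2$ is optimal. If the Steiner point is used as the center, no constant fraction survives. The lower bound extends to sparse labels with an optimized bias.

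## I. Introduction

The responses of $N$ neurons to all the views of one object trace out a set in $\mathbb R^N$, called its perceptual manifold. A linear readout recognizes objects invariantly if it places entire manifolds on prescribed sides of a hyperplane. For single points, the largest separable load $P/N$ was found by Cover [1] and Gardner [2]. Chung, Lee and Sompolinsky (CLS) [3] derived the corresponding capacity $\alpha_{\rm M}$ for manifolds of general shape and expressed it through special *anchor points*. Their formula is now used to measure the quality of representations in deep networks [4].

The formula assumes that both the centers and the axes of the manifolds are drawn independently at random. For the axes this is hard to justify, because the same physical transformations act on every object. CLS left correlated axes as an open direction and noted that positive alignment should help. Their only guarantee for nonrandom orientations is a counting bound: $D$-dimensional manifolds in general position have capacity at least $1/(D+\frac12)$ at zero margin. This can be smaller than $\alpha_{\rm M}$ by a factor of order $D$.

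Later work has treated particular kinds of structure. Wakhloo, Sussman and Chung [5] obtained a replica formula for jointly Gaussian centers and axes. Farrell et al. [6] counted the separable dichotomies of group orbits. Chou et al. [7] study the capacity of a fixed data set after random projection. To our knowledge, no earlier result bounds the capacity of *every* arrangement of axes by a fixed multiple of $\alpha_{\rm M}$. How far below the mean field value can it fall?

We answer this question for manifolds with independent Gaussian centers. The results are as follows.

- **Lower bound** (Sec. III). If the manifolds are centered at the weighted mean of their anchor points, every arrangement chosen independently of the centers has capacity at least $\Gamma(R)\alpha_{\rm M}$. The function $\Gamma$ equals $1$ at $R=0$, falls to $1/2$ at $R=1$, and returns to $1$ as $R\to\infty$.
- **Sharpness** (Sec. IV). For each $R>0$ there are shapes and arrangements that approach this bound. Convex hulls of two balls do so for $R\le1$, and ellipsoids with two distinct radii do so for $R\ge1$. In particular, mutually orthogonal axes can be worse than random axes by a factor approaching two.
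- **Choice of center** (Sec. IV C). Every compact shape has a center of the required kind. With the Steiner point, which CLS adopt as the center, the capacity can drop to $10\alpha_{\rm M}/D$.
- **Sparse labels** (Sec. V). The same lower bound holds relative to the CLS capacity with optimized bias.

The proof uses Gordon's comparison theorem [8], which Stojnic [9] applied to Gardner's problem. The closest mathematical predecessor is Courtade's Wasserstein analogue [10] of Royen's Gaussian correlation inequality [11]. It implies that the mean squared distance from a Gaussian vector to an intersection of suitably centered convex sets is subadditive. Together with Lemma 1 below, his theorem would already give the constant $1/2$. The sharp function $\Gamma$ needs the two further inequalities of Proposition 1.

## II. Model of Manifolds

**Manifolds with arbitrary orientations:** We consider $P$ manifolds
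$$M^\mu=x^\mu+K^\mu\subset\mathbb R^N,\qquad \mu=1,\dots,P,$$
with labels $y^\mu=\pm1$. The centers $x^\mu\sim\mathcal N(0,I_N/N)$ are independent. The nonempty compact sets $K^\mu$ and the labels are arbitrary, but they are fixed before the centers are drawn. The manifolds are *separable with margin* $\kappa\ge0$ if some $w$ with $\|w\|^2=N$ satisfies $y^\mu w\cdot x\ge\kappa$ for all $\mu$ and all $x\in M^\mu$.

**Mean field capacity:** For a compact set $K$ put $h_K(v)=\max_{s\in K}(-v\cdot s)$. Let $T=(t,t_0)$ be a standard Gaussian vector in $\mathbb R^N\times\mathbb R$, and write $\langle\cdot\rangle$ for its average. For real $\kappa$, let $V=(v,v_0)$ be the Euclidean projection of $T$ onto $\{v_0\ge\kappa+h_K(v)\}$. The optimality conditions are
$$V=T+\lambda(\tilde s,1),\qquad \lambda\ge0,\qquad \tilde s\in\operatorname{conv}K,\qquad \lambda(v_0+v\cdot\tilde s-\kappa)=0. \tag{1}$$
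The point $\tilde s$ is the anchor point. The CLS formula, which we use as a definition, is
$$\alpha_{\rm M}^{-1}(\kappa)=\langle\|V-T\|^2\rangle=\langle\lambda^2\rangle+\langle\lambda^2\|\tilde s\|^2\rangle. \tag{2}$$
Neither term depends on the orientation of $K$ or on the ambient dimension. We write $\bar\lambda=\langle\lambda\rangle$, which is always positive. Equation (1) gives $V\cdot(T-V)=-\kappa\lambda$, so
$$\langle T\cdot(T-V)\rangle=\alpha_{\rm M}^{-1}(\kappa)-\kappa\bar\lambda. \tag{3}$$

**Anchor centers:** We call $K$ *anchor-centered* at margin $\kappa$ if
$$\langle\lambda\tilde s\rangle=0. \tag{4}$$
This is a weighted form of the anchor center of mass that CLS mention as an alternative to the Steiner point. Every compact set has an anchor-centered translate (Appendix C). Condition (4) implies $0\in\operatorname{conv}K$, and therefore $h_K\ge0$.

The vector $\langle\lambda\tilde s\rangle$ lies in the span of $K$ and is fixed by every orthogonal symmetry of $K$. Hence (4) holds at all margins for the three families studied by CLS: $\ell_2$ ellipsoids, $\ell_1$ ellipsoids and ring manifolds.

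**Loads and weighted anchor radius:** Summing the two terms of (2) over the manifolds gives the longitudinal, intrinsic and total loads, and a radius:
$$H=\frac1N\sum_\mu\langle\lambda_\mu^2\rangle,\qquad J=\frac1N\sum_\mu\langle\lambda_\mu^2\|\tilde s_\mu\|^2\rangle,\qquad \ell=H+J,\qquad R^2=\frac JH. \tag{5}$$
The mean field transition is at $\ell=1$. For copies of one shape, $\ell=(P/N)/\alpha_{\rm M}$, and $R^2$ is the mean of $\|\tilde s\|^2$ with weight $\lambda^2$. The anchor radius $R_{\rm M}$ of CLS uses the unweighted mean.

## III. Lower Bound on the Capacity

### A. Statement

Define
$$\Gamma(R)=\begin{cases}\dfrac{1+R^2}{(1+R)^2},&0\le R\le1,\\[3mm]\dfrac{\sqrt{5+4R^2}-1}{\sqrt{5+4R^2}+1},&R\ge1.\end{cases} \tag{6}$$
Its minimum is $\Gamma(1)=1/2$.

**Theorem 1.** *For every $\varepsilon>0$ there is an $N_0(\varepsilon)$ with the following property. Let $N\ge N_0$ and $\kappa\ge0$. Let the labels be arbitrary, and let $K^1,\dots,K^P\subset\mathbb R^N$ be compact sets that are anchor-centered at margin $\kappa$. If*
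$$\ell\le\Gamma(R)-\varepsilon,$$
*and in particular if $\ell\le\frac12-\varepsilon$, then the manifolds are separable with margin $\kappa$ with probability at least $1-e^{-\varepsilon^2N/200}$ over the Gaussian centers.*

The threshold $N_0$ does not depend on the shapes. They may differ from one another and may have full dimension $N$.

For $R\le1$ we have $\sqrt H+\sqrt J=\sqrt{\ell/\Gamma(R)}$. For $R\ge1$ the value $\Gamma=\Gamma(R)$ solves $\Gamma+\sqrt{\Gamma/(1+R^2)}=1$. The hypothesis of the theorem therefore implies
$$\sqrt H+\sqrt J\le1-\varepsilon/2\quad\text{if }R\le1, \tag{7}$$
$$\sqrt H+\ell\le1-\varepsilon\quad\text{if }R\ge1. \tag{8}$$

For use in Sec. V, we carry out the proof with a separate real margin $\kappa_\mu$ for each manifold. The quantities (1), (4) and (5) are evaluated at these margins, and we assume
$$\sum_\mu\kappa_\mu\bar\lambda_\mu\ge0. \tag{9}$$
This is automatic when $\kappa_\mu=\kappa\ge0$. We write $h_\mu=h_{y^\mu K^\mu}$ and $\bar\lambda=(\bar\lambda_1,\dots,\bar\lambda_P)$, so that $\|\bar\lambda\|^2\le NH$.

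### B. Reduction to Gaussian fields

Let $g\in\mathbb R^N$ and $\xi\in\mathbb R^P$ be independent standard Gaussian vectors. For thresholds $\theta\in\mathbb R^P$ define
$$\Theta=\max_{\|w\|\le\sqrt N}\left\{\frac{g\cdot w}{\sqrt N}-\Big(\sum_\mu[\theta_\mu+h_\mu(w)-\xi_\mu]_+^2\Big)^{1/2}\right\}. \tag{10}$$
This is a $\sqrt2$-Lipschitz function of $(g,\xi)$.

**Lemma 1.** *Suppose $\mathbb E\Theta>0$. With probability at least $1-e^{-(\mathbb E\Theta)^2/2}$, some $w$ with $\|w\|\le\sqrt N$ satisfies $y^\mu w\cdot x>\theta_\mu$ for all $\mu$ and all $x\in M^\mu$.*

The proof is in Appendix A. It remains to find one vector $w$ that is well aligned with $g$ and has a small overlap with all the sets $K^\mu$.

### C. Two correlation inequalities

Equation (1) corrects the Gaussian field so as to satisfy one manifold. The next result provides a single correction for all the manifolds, at no more than the sum of the separate costs. Let $B_\tau$ be a standard Brownian motion in $\mathbb R^{N+P}$ with $B_1=(g,\xi)$. For $0<m\le1$ set
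$$L_\mu(m)=\{(w,z)\in\mathbb R^N\times\mathbb R^P:\ mz_\mu+\bar\lambda_\mu\ge\kappa_\mu+h_\mu(w)\}.$$

**Proposition 1.** *Assume that each $K^\mu$ is anchor-centered at margin $\kappa_\mu$ and that (9) holds.*

*(a) For every $0<\omega\le1$ there is a random point $(W,Z)\in\bigcap_\mu L_\mu(1)$ with*
$$\mathbb E\|W-g\|^2+\omega\,\mathbb E\|Z+\bar\lambda-\xi\|^2\le N(J+\omega H).$$

*(b) For every $0<m\le1$ there is an adapted process of symmetric matrices $0\preceq\sigma_\tau\preceq I$ with*
$$(W,Z)=\int_0^1\sigma_\tau\,dB_\tau\in\bigcap_\mu L_\mu(m)\quad\text{a.s.},\qquad \mathbb E\int_0^1\operatorname{tr}(I-\sigma_\tau)\,d\tau\le N\ell.$$

The proof is in Appendix B. The case $\omega=1$ of (a) also follows from Theorem 3 of [10].

### D. Small radius

Assume $R\le1$, and take $\theta_\mu=\kappa_\mu$. Let $(W,Z)$ be given by Proposition 1(a), and let $w$ be the projection of $W$ onto the ball of radius $\sqrt N$. Since $h_\mu$ is nonnegative and positively homogeneous, $h_\mu(w)\le h_\mu(W)$. The subtracted term in (10) is therefore at most $\|Z+\bar\lambda-\xi\|$.

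Projection onto the ball is 1-Lipschitz, so
$$\|w-g\|\le\|W-g\|+[\|g\|-\sqrt N]_+.$$
The last term has second moment at most $\operatorname{Var}\|g\|\le1$. Write $g\cdot w=\|g\|^2-g\cdot(g-w)$ and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}\mathbb E\Theta&\ge\sqrt N-1-\big(\mathbb E\|W-g\|^2\big)^{1/2}-\big(\mathbb E\|Z+\bar\lambda-\xi\|^2\big)^{1/2}\\&\ge\sqrt N-1-\sqrt{N(1+\omega^{-1})(J+\omega H)}.\end{aligned}$$
Choose $\omega=R$, or let $\omega\to0$ if $R=0$. The last square root becomes $\sqrt N(\sqrt H+\sqrt J)$. By (7), $\mathbb E\Theta\ge\varepsilon\sqrt N/2-1$.

### E. Large radius

Assume $R\ge1$. Put $m^2=1-\ell-\varepsilon/2$ and take $\theta_\mu=\kappa_\mu/m$. By (8),
$$H/m^2\le\sqrt H\le m^2-\varepsilon/2. \tag{11}$$
Let $\sigma$ and $(W,Z)$ be given by Proposition 1(b), and define
$$q=\frac1N\int_0^1\sum_{i\le N}\sigma_{ii}\,d\tau,\qquad q'=\frac1N\int_0^1\sum_{i>N}(1-\sigma_{ii})\,d\tau,\qquad Y=Z-\xi+\frac{\bar\lambda}m.$$
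The nonnegative variable $1-q+q'$ has mean at most $\ell$. By Markov's inequality, it is at most $\ell+\varepsilon/2$ with probability at least $\varepsilon/2$. On that event,
$$q\ge m^2+q'. \tag{12}$$

We have $\sigma^2\preceq\sigma$ and $(I-\sigma)^2\preceq I-\sigma$. Itô's formula therefore gives
$$g\cdot W=Nq+\Delta_1,\qquad \|W\|^2\le Nq+\Delta_2,\qquad \|Y\|^2\le N(H/m^2+q')+\Delta_3,$$
where the $\Delta_j$ are the stochastic integral terms. The martingales ending at $g$, $W$ and $Y$ have diffusion matrices of operator norm at most one. They also have mean squared norms at most $N$; for $Y$ this follows from $H/m^2+\ell\le1$. The Itô isometry then gives $\mathbb E\Delta_j^2\le4N$.

Put $\eta=\varepsilon/16$. For $N\ge N_0(\varepsilon)$, Chebyshev's inequality shows that (12) and the three bounds $|\Delta_j|\le\eta N$ hold together with probability at least $\varepsilon/4$. On this event choose $w=W/\sqrt{q+\eta}$. Then $\|w\|\le\sqrt N$, and (12) gives $h_\mu(w)\le h_\mu(W)/m$. Since $(W,Z)\in L_\mu(m)$,
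$$\theta_\mu+h_\mu(w)-\xi_\mu\le Y_\mu.$$
By (11) and (12), $\|Y\|^2\le N(q+\eta-\varepsilon/2)$. Concavity of the square root and $q\le1$ now give
$$\frac{\Theta}{\sqrt N}\ge\frac{q-\eta}{\sqrt{q+\eta}}-\sqrt{q+\eta-\varepsilon/2}\ge\frac{\varepsilon/4-2\eta}{\sqrt{q+\eta}}\ge\frac\varepsilon9.$$
Gaussian concentration gives $\mathbb P(\Theta\ge\mathbb E\Theta+x)\le e^{-x^2/4}$ for $x\ge0$. Hence
$$\mathbb E\Theta\ge\varepsilon\sqrt N/9-2\sqrt{\log(4/\varepsilon)}.$$

**Conclusion of the proof:** In both regimes $\mathbb E\Theta\ge\varepsilon\sqrt N/10$ once $N\ge N_0(\varepsilon)$. Set $m=1$ in the first regime. By Lemma 1, with probability at least $1-e^{-\varepsilon^2N/200}$ there is a $w$ with
$$\|w\|\le\sqrt N,\qquad y^\mu w\cdot x>\kappa_\mu/m\quad\text{for all }\mu\text{ and }x\in M^\mu. \tag{13}$$
If $\kappa_\mu=\kappa\ge0$, then $w\ne0$, and scaling $w$ up to norm $\sqrt N$ gives margin at least $\kappa$. This proves Theorem 1. ∎

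## IV. Examples

**Theorem 2.** *Let $R_*>0$, $\kappa\ge0$ and $\varepsilon>0$. There are a centrally symmetric convex shape $K$ and an integer $D$ with*
$$|R-R_*|<\varepsilon,\qquad \frac1D<\big(\Gamma(R_*)+\varepsilon\big)\,\alpha_{\rm M}(\kappa),$$
*for which the following holds. As $N\to\infty$ through multiples of $D$, one can orient $P=N/D$ copies of $K$ so that, with probability tending to one, no labeling is separable, even at zero margin.*

Thus no continuous function that exceeds $\Gamma$ somewhere can replace it in Theorem 1. The constructions share two ingredients.

**Tiling the population:** Divide the neurons into $P$ blocks of size $D$, one for each manifold. Let $X$ be the $P\times N$ matrix of centers. For a symmetric shape, $h_\mu$ does not depend on the label. Any separating $w$ satisfies $|w\cdot x^\mu|\ge h_\mu(w)\ge0$, so
$$\|Xw\|^2\ge\sum_\mu h_\mu(w)^2. \tag{14}$$
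We contradict (14) with a standard bound [12]. Any fixed set of $n$ columns of $X$ has operator norm at most $(\sqrt n+\sqrt P)/\sqrt N+o(1)$ with probability tending to one.

**High dimensional limit:** Suppose $h_K(v)=\nu(\|v_1\|,\|v_2\|)$. Here $v_1,v_2$ are the components of $v$ in orthogonal subspaces of dimensions $(d_1+o(1))D$ and $(d_2+o(1))D$, and $\nu$ is a fixed norm on $\mathbb R^2$ that is invariant under sign changes.

The projection (1) preserves the directions of $t_1$ and $t_2$. It therefore reduces to projecting $(\|t_1\|,\|t_2\|,t_0-\kappa)$ onto the cone $\{z\ge\nu(a_1,a_2)\}\subset\mathbb R^3$. That projection is positively homogeneous and 1-Lipschitz. Its argument, divided by $\sqrt D$, tends in $L^2$ to $(\sqrt{d_1},\sqrt{d_2},0)$. Hence, with $P=N/D$ and $D\to\infty$,
$$H\to\nu(a_1,a_2)^2,\qquad J\to(a_1-\sqrt{d_1})^2+(a_2-\sqrt{d_2})^2, \tag{15}$$
where $(a_1,a_2)$ minimizes the sum of these two expressions. In this limit $\|\tilde s\|$ is bounded and converges in probability, so $R$ and $R_{\rm M}$ agree.

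### A. Small radius: convex hulls of two balls

Let $R_*\le1$ and $c=1/(1+R_*)\in[\frac12,1)$. Fix $r>1$ and an integer $k$. Let $K$ be the convex hull of two concentric balls in orthogonal subspaces. The first has dimension $D$ and radius $r$. The second has dimension $kD$ and radius $c/\sqrt k$.

Place the first ball of each manifold in its own block, and the second in any subspace orthogonal to that block. Then (14) requires $\|Xw\|\ge r\|w\|$. With probability tending to one, this is impossible when $1+D^{-1/2}<r$.

Here $\nu=\max(r|a_1|,c|a_2|/\sqrt k)$. In terms of the value $z$ of $\nu$, the quantity minimized in (15) is
$$z^2+[1-z/r]_+^2+k[1-z/c]_+^2.$$
Since $c\ge\frac12\ge r/(1+r^2)$, its minimizer is
$$z_*=\frac{1/r+k/c}{1+1/r^2+k/c^2}\le c,\qquad c-z_*=O(1/k).$$
Let $D\to\infty$, then $k\to\infty$, then $r\to1$. We obtain $H\to c^2$ and $J\to(1-c)^2$. Therefore
$$R\to\frac{1-c}{c}=R_*,\qquad \frac1{D\alpha_{\rm M}}=\ell\to c^2+(1-c)^2=\Gamma(R_*).$$

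### B. Large radius: bimodal ellipsoids

Let $R_*\ge1$, and let $p\in(0,1]$ solve $p^2(1+R_*^2)=1+p$. Choose radii $r_1,r_2$ with $\sqrt p/r_1+1/r_2<1$. Let $K$ be the $D$-dimensional ellipsoid with $\lceil pD\rceil$ semiaxes of length $r_1$ and the rest of length $r_2$. Align the axes of each manifold with the neurons of its block.

Split $w=(w_1,w_2)$ and $X=(X_1,X_2)$ according to the radius assigned to each neuron. The right side of (14) is $r_1^2\|w_1\|^2+r_2^2\|w_2\|^2$, so separation requires
$$\|X_1\|/r_1+\|X_2\|/r_2\ge1.$$
With probability tending to one, the left side is at most $\sqrt p/r_1+1/r_2+O(D^{-1/2})$. This is below one for large $D$.

Now $\nu^2=r_1^2a_1^2+r_2^2a_2^2$ and $(d_1,d_2)=(p,1-p)$. The minimizer in (15) is $a_i=\sqrt{d_i}/(1+r_i^2)$, which gives
$$H\to\sum_i\frac{d_ir_i^2}{(1+r_i^2)^2},\qquad \ell\to\sum_i\frac{d_ir_i^2}{1+r_i^2}.$$
Let $r_2\to\infty$ and $r_1\to\sqrt p$, keeping the constraint on the radii. The limits become $H=p^2/(1+p)^2$ and $\ell=1/(1+p)$. They satisfy $\ell/H=1+R_*^2$ and $\ell+\sqrt H=1$. Hence $R\to R_*$ and $\ell\to\Gamma(R_*)$. This completes the proof of Theorem 2. ∎

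At $R_*=1$ the shape is a high dimensional ball of radius just above one. Its mean field capacity is about $2/D$. In mutually orthogonal subspaces, such balls already fail to be separable at load $1/D$.

### C. Manifolds centered at the Steiner point

The Steiner point of $K$ is $\langle\arg\min_{s\in K}t\cdot s\rangle$. It cannot replace the anchor center.

**Proposition 2.** *For every $D\ge12$ there is a $D$-dimensional convex shape with Steiner point $0$ and $\alpha_{\rm M}(0)\ge1/5$ that has the following property. For any given labels, $P=2N/D$ copies can be oriented so that the probability of separability tends to zero as $N\to\infty$ through multiples of $D$.*

*Proof.* Put $d=D-2$ and $a=4\sqrt d+1$. Take orthonormal vectors $e,e'$ and a unit $d$-dimensional ball $\mathcal B$ orthogonal to both. Let
$$K_0=\operatorname{conv}\big([-\rho e',\rho e']\cup(ae+4\mathcal B)\big).$$
By symmetry its Steiner point is $\delta e$, where $\delta/a$ is the probability that $t\cdot s$ is minimized on the ball. This probability tends to zero as $\rho\to\infty$. Choose $\rho\ge4$ with $\delta\le1$, and put $K=K_0-\delta e$.

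Let $t_{\mathcal B}$ be the component of $t$ in the span of $\mathcal B$, and let $\beta=\|t_{\mathcal B}\|/\sqrt d$. The point $v=t_{\mathcal B}+\beta e$, $v_0=\beta$ satisfies $v_0\ge h_K(v)$. Computing in $\mathbb R^D$,
$$\alpha_{\rm M}^{-1}(0)\le\big\langle(\beta-t\cdot e)^2+(t\cdot e')^2+(\beta-t_0)^2\big\rangle=5.$$

On the other hand, $K_0$ contains the unit ball of $\mathbb R^D$ centered at $ae/2$. Put two manifolds $\mu,\mu'$ in each block, with $y^\mu K^\mu=K$ and $y^{\mu'}K^{\mu'}=-K$. Adding their constraints gives
$$|w\cdot x^\mu|+|w\cdot x^{\mu'}|\ge h_K(w)+h_K(-w)\ge2\|w_{\rm block}\|.$$
Squaring and summing over blocks yields $\|Xw\|^2\ge2\|w\|^2$. But with probability tending to one, $\|X\|\le1+\sqrt{2/D}+o(1)<\sqrt2$. ∎

## V. Manifolds with Sparse Labels

For unbalanced labels the readout uses a bias $b$, and the constraints become $y^\mu(w\cdot x-b)\ge\kappa$. Manifold $\mu$ then has the effective margin $\kappa_\mu=\kappa+y^\mu b$, which may be negative. CLS obtain the capacity by minimizing the total load $\ell$ over $b$.

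**Theorem 3.** *Let $\kappa\ge0$, let both labels occur, and let $b$ minimize $\ell$. Suppose each $K^\mu$ is anchor-centered at margin $\kappa+y^\mu b$, and evaluate (5) at these margins. If $\ell\le\Gamma(R)-\varepsilon$ and $N\ge N_0(\varepsilon)$, then with probability at least $1-e^{-\varepsilon^2N/200}$ a hyperplane with some bias separates the manifolds with margin $\kappa$.*

*Proof.* Differentiating the squared distance in (2) gives $\partial_\kappa\alpha_{\rm M}^{-1}=2\langle\lambda\rangle$. Optimality of $b$ therefore means $\sum_\mu y^\mu\bar\lambda_\mu=0$. Hence $\sum_\mu\kappa_\mu\bar\lambda_\mu=\kappa\sum_\mu\bar\lambda_\mu\ge0$, which is (9).

By (13), with the stated probability there is a $w$ with $\|w\|\le\sqrt N$ and $y^\mu(w\cdot x-b/m)>\kappa$ on every manifold. Since both labels occur, $w\ne0$. Scale the pair $(w,b/m)$ up until $\|w\|^2=N$. ∎

## VI. Summary and Discussion

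**Summary:** For anchor-centered manifolds with independent Gaussian centers, the mean field capacity remains a valid lower estimate for every orientation, up to the factor $\Gamma(R)\ge1/2$. The factor is optimal over shapes. The weighted anchor radius thus measures how much capacity can be lost through the arrangement of the manifolds.

**Correlations:** The loss does not require correlated axes. In the ellipsoid examples, all axes are exactly orthogonal. A square Gaussian matrix of axes has small singular values, so there are readout directions that barely see the variability of the manifolds. An orthonormal matrix has no such directions.

**Open questions:** We have not determined the worst arrangement of each individual shape, and our sharpness examples concern hyperplanes through the origin. It would also be useful to know how much dependence among the centers a bound of this kind can tolerate.

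## Appendix A: Gaussian Comparison

We use the following form of Gordon's theorem [8]. Let $i$ range over a compact set, let $a(i)\in\mathbb R^P$ be a unit vector depending continuously on $i$, and let $\chi$ be continuous. If $G$ is a $P\times N$ standard Gaussian matrix, then
$$\mathbb E\min_i\max_{\|u\|=1}\big[a(i)^{\mathsf T}Gu+\chi(i,u)\big]\ge\mathbb E\min_i\max_{\|u\|=1}\big[g\cdot u+\xi\cdot a(i)+\chi(i,u)\big].$$

*Proof of Lemma 1.* Let $G$ have rows $\sqrt N\,y^\mu x^\mu$. Let $a$ range over unit vectors with nonnegative entries, and let $s_\mu$ range over $\operatorname{conv}(y^\mu K^\mu)$. Define
$$\Psi=\min_{a,s}\Big\{\Big\|G^{\mathsf T}a+\sqrt N\sum_\mu a_\mu s_\mu\Big\|-a\cdot\theta\Big\}.$$
Gordon's theorem gives
$$\mathbb E\Psi\ge\mathbb E\min_{a,s}\Big\{\Big\|g+\sqrt N\sum_\mu a_\mu s_\mu\Big\|+a\cdot(\xi-\theta)\Big\}.$$
For every $w$ with $\|w\|\le\sqrt N$, the last expression in braces is at least
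$$\frac{g\cdot w}{\sqrt N}-\sum_\mu a_\mu\big(\theta_\mu+h_\mu(w)-\xi_\mu\big).$$
The Cauchy–Schwarz inequality then gives $\mathbb E\Psi\ge\mathbb E\Theta$. Since $\Psi$ is 1-Lipschitz in $G$, we have $\mathbb P(\Psi\le0)\le e^{-(\mathbb E\Theta)^2/2}$.

Let $Q\subset\mathbb R^{N+1}$ be the convex hull of the points $(y^\mu x,\theta_\mu)$ with $x\in M^\mu$. If $\Psi>0$, homogeneity in $a$ gives
$$\min_{(p,\vartheta)\in Q}\ \max_{\|w\|\le\sqrt N}(w\cdot p-\vartheta)>0.$$
The minimax theorem supplies the required $w$. ∎

## Appendix B: Proof of the Correlation Inequalities

Courtade's argument [10] also combines martingale representations with a subadditive trace function, and it contains the eigenvalue comparison used at the end of B.3. He passes from matrices to measures by coupling diffusions. We use a Bellman equation for that step.

### B.1. From matrices to convex sets

Let $B,B'$ be independent Brownian motions in $\mathbb R^n$. A *control system* is a nonempty compact convex set $\mathcal A$ of $n\times n$ matrices together with a continuous convex cost $c:\mathcal A\to[0,\infty)$. A *control* is an $\mathcal A$-valued process $\sigma$, progressively measurable for $(B,B')$. It *reaches* a set $L$ if $\int_0^1\sigma\,dB\in L$ almost surely. Its *cost* is $\mathbb E\int_0^1c(\sigma)\,d\tau$. For symmetric $M$ put
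$$F(M)=\min_{\sigma\in\mathcal A}\{\operatorname{tr}(\sigma^{\mathsf T}M\sigma)+c(\sigma)\}.$$

**Lemma 2.** *Let $(\mathcal A,c)$ and $(\mathcal A',c')$ be control systems with associated functions $F$ and $F'$, and let $E_1,\dots,E_P$ be subspaces of $\mathbb R^n$. Suppose that*
$$F\Big(\sum_\mu M_\mu\Big)\le\sum_\mu F'(M_\mu) \tag{B1}$$
*whenever each $M_\mu\succeq0$ has range in $E_\mu$. Let $L_\mu$ be closed convex sets with $L_\mu+E_\mu^\perp=L_\mu$. If each $L_\mu$ is reached by an $\mathcal A'$-control of cost $C_\mu$, then $\bigcap_\mu L_\mu$ is reached by an $\mathcal A$-control of cost at most $\sum_\mu C_\mu$.*

*Proof.* For $\delta>0$ and a convex Lipschitz function $f$, consider the value function
$$u(\tau,x)=\inf_\sigma\mathbb E\Big[f\Big(x+\int_0^\tau\sigma\,dB+\sqrt\delta B'_\tau\Big)+\int_0^\tau c(\sigma)\,d\tau'\Big].$$
It is convex in $x$, because the expectation is jointly convex in $(x,\sigma)$. It is continuous, and $u-f$ is bounded for bounded $\tau$.

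We use two standard results. First, by dynamic programming [13], $u$ is a viscosity solution of
$$\partial_\tau u=F(\tfrac12\nabla^2u)+\tfrac\delta2\Delta u,\qquad u(0,\cdot)=f. \tag{B2}$$
Second, by the parabolic Evans–Krylov theorem [14], a continuous viscosity solution of $\partial_\tau u=\mathcal F(\nabla^2u)$ is $C^{1,2}$ in the interior if $\mathcal F$ is concave and uniformly elliptic. This applies to (B2): $F$ is a minimum of nondecreasing affine functions with bounded coefficients, and $\delta>0$.

Fix $k\ge1$ and put $f_\mu=k\operatorname{dist}(\cdot,L_\mu)$. Let $u$ be the value function for $(\mathcal A,c)$ and $\sum_\mu f_\mu$. Let $u_\mu$ be the value function for $(\mathcal A',c')$ and $f_\mu$. Each $u_\mu$ is convex and invariant under translations in $E_\mu^\perp$. Its Hessian is therefore positive semidefinite with range in $E_\mu$. By (B1), the sum $U=\sum_\mu u_\mu$ satisfies
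$$\partial_\tau U\ge F(\tfrac12\nabla^2U)+\tfrac\delta2\Delta U,\qquad U(0,\cdot)=u(0,\cdot). \tag{B3}$$

We claim that $u\le U$ on $[0,1]\times\mathbb R^n$. Put $A=\max_{\sigma\in\mathcal A}\|\sigma\|_{\rm F}^2+\delta n$. If the claim fails, then for some $\eta>0$ the function
$$u-U-\eta\big(\|x\|^2+(A+1)\tau\big)$$
has a positive maximum. The maximum is attained because $u-U$ is bounded, and it occurs at some $\tau>0$. At that point,
$$\partial_\tau u\ge\partial_\tau U+\eta(A+1),\qquad \nabla^2u\preceq\nabla^2U+2\eta I.$$
The second relation, with (B2) and (B3), gives $\partial_\tau u\le\partial_\tau U+\eta A$. This contradicts the first.

Using the given controls in the definition of $u_\mu$, we get
$$u(1,0)\le U(1,0)\le\sum_\mu C_\mu+Pk\sqrt{\delta n}.$$
Removing $\sqrt\delta B'_1$ from the definition of $u$ changes the expectation by at most $Pk\sqrt{\delta n}$. Taking $\delta$ small, we obtain an $\mathcal A$-control $\sigma^k$ with
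$$\mathbb E\int_0^1c(\sigma^k)\,d\tau+k\sum_\mu\mathbb E\operatorname{dist}\Big(\int_0^1\sigma^k\,dB,\ L_\mu\Big)\le\sum_\mu C_\mu+\frac1k.$$
The controls form a closed bounded convex subset of $L^2$, so a subsequence of $\sigma^k$ converges weakly to a control $\sigma$. The cost and the expected distances are convex and continuous, and hence weakly lower semicontinuous. Thus $\sigma$ has cost at most $\sum_\mu C_\mu$ and reaches every $L_\mu$. ∎

### B.2. Controls for a single manifold

Take $n=N+P$ and $E_\mu=\mathbb R^N\times\mathbb Re_\mu$, where $e_\mu$ is the $\mu$-th basis vector of $\mathbb R^P$. Let $\Pi_\mu$ be the projection onto $\{(w,z):z_\mu\ge\kappa_\mu+h_\mu(w)\}$. Apply (1) and (4) to $y^\mu K^\mu$ with $T=(g,\xi_\mu)$:
$$\Pi_\mu(B_1)=B_1+\lambda_\mu(\tilde s_\mu,e_\mu),\qquad \mathbb E\,\Pi_\mu(B_1)=(0,\bar\lambda_\mu e_\mu).$$
A projection onto a closed convex set is a 1-Lipschitz gradient of a convex function. Its Jacobian is therefore symmetric and lies between $0$ and $I$ almost everywhere. The Clark–Ocone formula gives
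$$\Pi_\mu(B_1)-(0,\bar\lambda_\mu e_\mu)=\int_0^1\sigma^\mu\,dB,\qquad \sigma^\mu_\tau=\mathbb E[\nabla\Pi_\mu(B_1)\mid B_\tau].$$
So $0\preceq\sigma^\mu\preceq I$, and $\sigma^\mu$ reaches $L_\mu(1)$. Let $\Omega=\operatorname{diag}(I_N,\omega I_P)$. The Itô isometry and (3) yield
$$\sum_\mu\mathbb E\int_0^1\|\Omega^{1/2}(\sigma^\mu-I)\|_{\rm F}^2\,d\tau=NJ+\omega\big(NH-\|\bar\lambda\|^2\big), \tag{B4}$$
$$\sum_\mu\mathbb E\int_0^1\operatorname{tr}(I-\sigma^\mu)\,d\tau=N\ell-\sum_\mu\kappa_\mu\bar\lambda_\mu\le N\ell. \tag{B5}$$

### B.3. The two matrix inequalities

We use Rotfel'd's inequality [15]. If $\psi$ is concave on $[0,\infty)$ with $\psi(0)=0$, and $M_\mu\succeq0$, then
$$\operatorname{tr}\psi\Big(\sum_\mu M_\mu\Big)\le\sum_\mu\operatorname{tr}\psi(M_\mu). \tag{B6}$$

**Proof of Proposition 1(a):** For both control systems take
$$\mathcal A=\{\sigma:\|\sigma\|_{\rm op}\le\omega^{-1/2}\},\qquad c(\sigma)=\|\Omega^{1/2}(\sigma-I)\|_{\rm F}^2.$$
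For $M\succeq0$ write $\tilde M=\Omega^{-1/2}M\Omega^{-1/2}$. The unconstrained minimizer in the definition of $F$ is $\Omega^{-1/2}(I+\tilde M)^{-1}\Omega^{1/2}$, which belongs to $\mathcal A$. With $\phi(a)=a/(1+a)$, this gives
$$F(M)=\operatorname{tr}\big(\Omega\,\phi(\tilde M)\big)=\operatorname{tr}\phi(\tilde M)-(1-\omega)\sum_{j=1}^P\phi(\tilde M)_{N+j,N+j}.$$

Let $M=\sum_\mu M_\mu$ as in (B1). The trace term is subadditive by (B6). Since $\phi$ is operator monotone,
$$\phi(\tilde M)_{N+\mu,N+\mu}\ge\phi(\tilde M_\mu)_{N+\mu,N+\mu}.$$
Since $\tilde M_\mu$ has range in $E_\mu$, we also have $\phi(\tilde M_\mu)_{N+j,N+j}=0$ for $j\ne\mu$. As $\omega\le1$, these facts prove (B1).

Lemma 2 and (B4) give a mean zero point $(W,Z)\in\bigcap_\mu L_\mu(1)$ with
$$\mathbb E\|W-g\|^2+\omega\,\mathbb E\|Z-\xi\|^2\le NJ+\omega\big(NH-\|\bar\lambda\|^2\big).$$
Adding $\omega\|\bar\lambda\|^2$ to both sides proves (a). ∎

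**Proof of Proposition 1(b):** Let $\mathcal A$ be the symmetric matrices with $0\preceq\sigma\preceq I$, and let $c(\sigma)=\operatorname{tr}(I-\sigma)$. For $M\succeq0$, work in an eigenbasis of $M$ and use $(\sigma^2)_{ii}\ge\sigma_{ii}^2$. This shows that
$$F(M)=\operatorname{tr}\psi(M),\qquad \psi(a)=\min_{0\le s\le1}(as^2+1-s).$$
The function $\psi$ is concave and nondecreasing, and $\psi(0)=0$.

Put $\Lambda=\operatorname{diag}(I_N,I_P/m)$, $\mathcal A'=\Lambda\mathcal A$ and $c'(\Lambda\sigma)=c(\sigma)$. The control $\Lambda\sigma^\mu$ reaches $L_\mu(m)$. The matrix $\Lambda M\Lambda$ has the same eigenvalues as $M^{1/2}\Lambda^2M^{1/2}\succeq M$, so
$$F'(M)=\operatorname{tr}\psi(\Lambda M\Lambda)\ge\operatorname{tr}\psi(M).$$
Together with (B6), this proves (B1). Lemma 2 and (B5) now give (b). ∎

## Appendix C: Existence of Anchor Centers

Fix a compact set $K$ and a real $\kappa$. For $p\in\operatorname{conv}K$, compute $\lambda$ and $\tilde s$ for the translate $K-p$, and set
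$$\Phi(p)=p+\frac{\langle\lambda\tilde s\rangle}{\langle\lambda\rangle}\in\operatorname{conv}K.$$
The vector $v=t+\lambda\tilde s$ is the unique minimizer of the strongly convex function
$$\|v-t\|^2+[\kappa-t_0+h_K(v)+p\cdot v]_+^2,$$
and $\lambda$ is the value of the bracket at the minimizer. Both depend continuously on $p$. Comparison with $v=0$ gives
$$\lambda^2(1+\|\tilde s\|^2)\le\|t\|^2+(\kappa-t_0)^2.$$
By dominated convergence, $\Phi$ is continuous. Brouwer's theorem gives a fixed point $p$, and $K-p$ is anchor-centered. ∎
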